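# An elementary proof of the condition number bound for BDDC with constraints on subobjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof of the bound $C(1+\log(L/h))^2$ for the BDDC preconditioner with constraints on subobjects is given. Here $h$ is the mesh size and $L$ is the size of the subsubdomains that define the subobjects. The setting is the Poisson problem in two or three dimensions, with linear elements on a quasi-uniform mesh. As in the standard theory, the subsubdomains are unions of shape-regular coarse simplices, and the constraints provide acceptable paths. The proof does not invoke the standard BDDC bound, which it contains as a special case. It needs no trace spaces and no extension theorem. The only Sobolev space result quoted is the Poincaré inequality on a simplex.

**Keywords:** BDDC, subobjects, condition number, acceptable paths

## 1. Introduction

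The BDDC method [6] has a condition number of order $(1+\log(H/h))^2$, where $H$ is the subdomain size [9, 10]. Badia, Martín and Nguyen [1] cut the subdomains into subsubdomains of size $L$ and attach the constraints to the resulting subobjects. Under the hypotheses of the standard theory, they show that their method, BDDC-SO, satisfies

$$\kappa\le C\,(1+\log(L/h))^2 .$$

Their argument compares BDDC-SO with a standard BDDC method on the finer partition and quotes the bound for the latter. All the analysis lies in that quoted bound. Its usual proof [8, 9], [11, Sections 4.6 and 6.4] uses the trace space $H^{1/2}$, a discrete extension theorem, a discrete Sobolev inequality, and separate lemmas for faces, edges and vertices. A recent analysis for hybrid discretizations [2] likewise rests on trace, lifting and truncation theorems.

In this note, we prove the bound directly, under the usual hypotheses on the geometry and the constraints (Assumptions 1 and 2). The simplification comes from working on one coarse simplex at a time.

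- A function is carried across the interface by an affine map between two coarse simplices. This replaces the trace and extension theorems.
- One Cauchy–Schwarz inequality, along the segments joining opposite faces of a simplex, controls the constraints and produces the logarithms.
- One lifting lemma, with an explicit cutoff, serves for faces, edges and vertices in both dimensions.

Several ingredients are borrowed. The splitting of the interface jump and the use of paths follow Klawonn, Widlund and Dryja [8]. Cutoffs whose gradient grows like the inverse distance to the wirebasket are used by Dryja, Smith and Widlund [7]; ours is given by Urysohn's formula. The weighted Cauchy–Schwarz inequality along rays is the classical route to the discrete Sobolev inequality [3], and [2, Proposition 2.4] is a close relative of estimate (6) below. Extension by reflection is classical, and the stability of nodal interpolation between unrelated meshes is known from [4, 5]. Whatever we need from these works is proved here.

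## 2. Model problem and abstract framework

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded polyhedral domain. It carries a conforming, shape-regular, quasi-uniform simplicial mesh whose largest element diameter is $h$. Let $U\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, and let $A:U\to U'$ be the operator of the form $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$.

Partition $\Omega$ into subdomains $\Omega_k$ that are unions of elements. Let $W$ be the product of their finite element spaces, with zero values on $\partial\Omega$. We extend $a$ to $W$ by summing over subdomains and write $\|w\|^2=a(w,w)$. Let $U_I\subset U$ consist of the functions that vanish on every $\partial\Omega_k$, and let $P$ be the $a$-orthogonal projection onto $U_I$.

A BDDC method is specified by a space $U\subset\widetilde W\subset W$ on which $a$ is positive definite, and by a projection $E$ of $\widetilde W$ onto $U$. With $Q=(I-P)E$, the preconditioner is $Br=v_1+Qv_2$, where $v_1\in U_I$ and $v_2\in\widetilde W$ solve

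$$a(v_1,z)=\langle r,z\rangle\quad\forall z\in U_I,\qquad a(v_2,z)=\langle r,Qz\rangle\quad\forall z\in\widetilde W .$$

Let $\kappa$ be the condition number of $BA$. The following algebraic bound is known [10, Corollary 4].

**Lemma 1.** $\kappa\le\max\{\|Q\|^2,1\}$.

*Proof.* Let $Q^*:U\to\widetilde W$ be the $a$-adjoint of $Q$. Then $BA=P+QQ^*$, so $a(BAu,u)=\|Pu\|^2+\|Q^*u\|^2$. Put $u'=(I-P)u$. The range of $Q$ is orthogonal to $U_I$, so $Q^*u=Q^*u'$. Also $Qu'=u'$, so $\|u'\|^2=a(u',Q^*u')$. Hence $\|u'\|\le\|Q^*u\|\le\|Q\|\,\|u'\|$. Since $\|u\|^2=\|Pu\|^2+\|u'\|^2$, the spectrum of $BA$ lies between $1$ and $\max\{\|Q\|^2,1\}$. ∎

## 3. Constraints associated with subobjects

Each subdomain is divided into connected open subsubdomains $D_j$, again unions of elements. Let $L$ be their largest diameter, so that $h\le L$. For $w\in W$, let $w_j$ denote its restriction to $D_j$, extended continuously to $\overline D_j$.

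The subobjects are the vertices, edges and faces of this finer partition that lie on the subdomain interface. The space $\widetilde W$ of BDDC-SO consists of the $w\in W$ whose values or averages agree on a selected set of subobjects. At a node $\xi$, the weighting operator is

$$Ew(\xi)=\sum_{j:\ \xi\in\overline D_j}\delta_j(\xi)\,w_j(\xi),\qquad \delta_j(\xi)=\frac1{\operatorname{card}\{l:\xi\in\overline D_l\}} . \tag{1}$$

On $\widetilde W$, this is both of the operators called $E$ and $\widehat E$ in [1], and the broken energies of the two partitions coincide. Let $\widehat U_I\subset U_I$ consist of the functions in $U$ that vanish on every $\partial D_j$, and let $\widehat P$ be the $a$-orthogonal projection onto it.

The theorem of [1] inherits its hypotheses from the standard theory [8, 11]. We now spell them out. The symbols $\lesssim$, $\simeq$ and $C$ involve only constants that depend on the mesh regularity and on the bounds in these hypotheses.

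**Assumption 1.** There is a conforming, shape-regular mesh of $\Omega$ by closed simplices of diameter $\simeq L$, called *cells*, such that each $\overline D_j$ is a union of cells.

The fine mesh need not refine this coarse mesh. By comparing volumes, each $D_j$ has boundedly many cells and boundedly many neighbors. From now on, a *face* is a proper subsimplex of a cell, of any dimension, and a *facet* is a face of codimension one. We write $\langle u\rangle_G$ for the mean of $u$ over $G$, which is a point value if $G$ is a vertex.

We call $D_k$ and $D_l$ *linked* if there is a linear functional $m$ on the finite element traces on $\partial D_k\cap\partial D_l$ such that

$$m(1)=1,\qquad m(w_k)=m(w_l)\quad\forall w\in\widetilde W,\qquad |m(u)|^2\lesssim\max_G\,\langle u^2\rangle_G , \tag{2}$$

where $G$ ranges over their common faces of codimension one or two.

A constrained average over a subface or subedge is a link. It may be an integral mean or, by the equivalence of the scaled nodal and $L^2$ norms, a mean of nodal values. A constrained vertex is a link if $n=2$. A common face of codimension one or two also gives a link if it lies on $\partial\Omega$, or if $D_k$ and $D_l$ belong to the same subdomain.

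**Assumption 2 (acceptable paths).** Suppose that some $w\in\widetilde W$ has $w_i\ne w_j$ somewhere on $\partial D_i\cap\partial D_j$. Then there is a path $\pi_{ij}$ of boundedly many subsubdomains, starting with $D_i$ and ending with $D_j$, in which consecutive members are linked.

This makes $a$ positive definite on $\widetilde W$. Indeed, a function of zero energy is constant on each $D_j$, the constants agree between neighbors, and they vanish at $\partial\Omega$.

## 4. Convergence analysis

**Theorem 2.** *Under Assumptions 1 and 2, the condition number of BDDC-SO satisfies*

$$\kappa\le\max\Big\{\sup_{w\in\widetilde W}\frac{\|(I-P)Ew\|^2}{\|w\|^2},\,1\Big\}\le\max\Big\{\sup_{w\in\widetilde W}\frac{\|(I-\widehat P)Ew\|^2}{\|w\|^2},\,1\Big\}\le C\big(1+\log(L/h)\big)^2 . \tag{3}$$

After a dilation, we may take $L=1$. Put $\Lambda=1+\log(1/h)$.

The proof uses two lemmas about a Lipschitz function $f$ on a single cell $T$. For $x\in T$, let $f^\sharp(x)$ be the Lipschitz constant of $f$ on $T\cap B(x,2h)$, where $B(x,r)$ is the closed ball. Define a norm by

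$$N_T(f)^2=\Lambda\,\|f^\sharp\|_{L^2(T)}^2+\|f\|_{L^2(T)}^2 .$$

Let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates of $T$, and put $d=\min_{\nu\ne\nu'}(\lambda_\nu+\lambda_{\nu'})$. All these functions have Lipschitz constants $\lesssim1$, and $d$ vanishes on the faces of codimension at least two.

**Lemma 3.** *For every face $G$ of $T$ of codimension one or two,*

$$\langle f^2\rangle_G\lesssim N_T(f)^2 . \tag{4}$$

*Moreover,*

$$\int_T\frac{f^2}{(h+d)^2}\lesssim\Lambda\,N_T(f)^2 . \tag{5}$$

*Proof.* Let $G$ have codimension $\gamma\in\{1,2\}$, and let $G'$ be the opposite face. Write the points of $T$ as $x_s=(1-s)p+sq$, with $p\in G$, $q\in G'$ and $0\le s\le1$. Then $s$ is the sum of the $\gamma$ barycentric coordinates that vanish on $G$, and

$$dx\simeq s^{\gamma-1}(1-s)^{n-\gamma}\,ds\,dp\,dq,$$

where $dp$ and $dq$ are the uniform probability measures. We claim that

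$$M(s):=\iint f(x_s)^2\,dp\,dq\lesssim N_T(f)^2\qquad\text{for }0\le s\le\tfrac12 . \tag{6}$$

Since $|q-p|\le1$, the derivative of $r\mapsto f(x_r)$ on $[0,\frac12]$ is bounded by $f^\sharp(x_{r+h/4})$. For $t\in[\frac14,\frac12]$, the Cauchy–Schwarz inequality therefore gives

$$|f(x_s)-f(x_t)|^2\le\Big(\int_{h/4}^{3/4}f^\sharp(x_r)\,dr\Big)^2\le\log\frac3h\,\int_0^{3/4}f^\sharp(x_r)^2\,r\,dr .$$

Insert this in $f(x_s)^2\le2f(x_t)^2+2|f(x_s)-f(x_t)|^2$, and average over $p$, $q$ and $t$. The density $r^{\gamma-1}(1-r)^{n-\gamma}$ is $\gtrsim r$ on $[0,\frac34]$, and hence $\gtrsim1$ on $[\frac14,\frac12]$. This proves (6).

The case $s=0$ is (4). For (5), it suffices to replace $d$ by a single sum $s=\lambda_\nu+\lambda_{\nu'}$. By (6) with $\gamma=2$,

$$\int_T\frac{f^2}{(h+s)^2}\lesssim\int_0^{1/2}\frac{M(s)\,s}{(h+s)^2}\,ds+\|f\|_{L^2(T)}^2\lesssim\Lambda\,N_T(f)^2 .\qquad∎$$

In the next lemma, an *open face* is a face without its relative boundary. Vertices count as open faces.

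**Lemma 4.** *Let $T$ be a cell of $D_i$, and let $G\subset\partial D_i$ be an open face of $T$. There is a finite element function $z$ on $D_i$ that equals $f$ at the nodes in $G$, vanishes at all other nodes of $\partial D_i$, and satisfies*

$$\|\nabla z\|_{L^2(D_i)}^2\lesssim\Lambda\,N_T(f)^2 .$$

*Proof.* Define a cutoff $\theta:\overline D_i\to[0,1]$ as follows. If $G$ is not a facet, let $\theta$ be its indicator function. If $G$ is the facet on which $\lambda_0=0$, put $\mu=\min_{\nu\ge1}\lambda_\nu$ and

$$\theta=\frac{\mu}{\mu+\lambda_0}\quad\text{at the points of $T$ where }\mu>0,\qquad\theta=0\quad\text{elsewhere}.$$

In both cases, $\theta=1$ on $G$, and $\theta=0$ outside $G\cup\operatorname{int}T$. We claim that if $\xi\in T$ and $y$ lie in one element of $D_i$, then

$$|\theta(\xi)-\theta(y)|\lesssim\frac h{h+d(\xi)} . \tag{7}$$

Suppose that $G$ is not a facet. The two values can differ only if one of the points is in $G$, and then $d(\xi)\lesssim h$.

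Suppose that $G$ is a facet. We may assume $y\in T$. Otherwise, the segment from $\xi$ to $y$ stays in $\overline D_i$ and so cannot leave $T$ through $G$; thus $\theta$ vanishes both at $y$ and at the exit point, which can replace $y$. Since $(1-\theta)\mu=\theta\lambda_0$ on $T$,

$$(\mu+\lambda_0)(\xi)\,\big[\theta(\xi)-\theta(y)\big]=(1-\theta(y))\big[\mu(\xi)-\mu(y)\big]-\theta(y)\big[\lambda_0(\xi)-\lambda_0(y)\big].$$

The right side is $O(h)$. As $\mu+\lambda_0\ge d$ and $0\le\theta\le1$, (7) follows.

Let $z$ be the nodal interpolant of $\theta f$, taken to be zero outside $T$. It has the required boundary values, and it vanishes on every element with no vertex in $T$. Consider an element $K$ with a vertex $\xi\in T$, and put $T_K=T\cap B(\xi,h)$. For every vertex $y$ of $K$ and every $x\in T_K$,

$$|z(y)-z(\xi)|\le\theta(y)\,|f(y)-f(\xi)|+|\theta(y)-\theta(\xi)|\,|f(\xi)|\lesssim h\Big(f^\sharp(x)+\frac{|f(x)|}{h+d(x)}\Big).$$

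The term containing $f(y)$ is absent if $y\notin T$. Besides (7), we used $|f(\xi)|\le|f(x)|+hf^\sharp(x)$ and $h+d(\xi)\simeq h+d(x)$.

Thus $|\nabla z|$ is bounded on $K$ by a constant times the last bracket, for every $x\in T_K$. The sets $T_K$ have measure $\simeq|K|$ and bounded overlap. Squaring, integrating over $x\in T_K$ and summing over $K$, we obtain

$$\|\nabla z\|_{L^2(D_i)}^2\lesssim\|f^\sharp\|_{L^2(T)}^2+\int_T\frac{f^2}{(h+d)^2}.$$

Now apply (5). ∎

*Proof of Theorem 2.* The first inequality in (3) is Lemma 1. The second holds because $(I-P)Ew$ minimizes the energy over $Ew+U_I$, a set that contains $(I-\widehat P)Ew$. For the third, fix $w\in\widetilde W$ and put $e_j=\|\nabla w_j\|_{L^2(D_j)}^2$.

*Step 1: affine copies.* There are constants $c_j$ such that

$$N_T(w_j\circ\Phi-c_j)^2\lesssim\Lambda\,e_j \tag{8}$$

whenever $\Phi$ is an affine bijection from a cell $T$ onto a cell $T'$ of $D_j$.

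By shape regularity, $\Phi$ and its inverse have Lipschitz constants $\lesssim1$. Hence $(w_j\circ\Phi)^\sharp(x)^2\lesssim\sum_K\|\nabla w_j\|_{L^\infty(K)}^2$, where $K$ ranges over the elements of $D_j$ within distance $Ch$ of $\Phi x$. Each $K$ occurs for $x$ in a set of measure $\lesssim|K|$, so $\|(w_j\circ\Phi)^\sharp\|_{L^2(T)}^2\lesssim e_j$. Together with the Poincaré inequality $\|u-\langle u\rangle_{T'}\|_{L^2(T')}\lesssim\|\nabla u\|_{L^2(T')}$, this gives (8) with $\langle w_j\rangle_{T'}$ in place of $c_j$.

Taking $\Phi$ to be the identity and applying (4), we see that the means of $w_j$ over two cells of $D_j$ with a common facet differ by $\lesssim(\Lambda e_j)^{1/2}$. Since $D_j$ is connected, chains of such pairs join all its cells. Any one of these means can therefore serve as $c_j$.

*Step 2: paths.* Let $m$ link $D_k$ and $D_l$. By (2), (4) and (8),

$$|m(w_k)-c_k|^2=|m(w_k-c_k)|^2\lesssim\Lambda e_k,$$

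and likewise for $l$. Since $m(w_k)=m(w_l)$, summing along a path yields

$$|c_i-c_j|^2\lesssim\Lambda\sum_{k\in\pi_{ij}}e_k . \tag{9}$$

*Step 3: lifting the jumps.* Let $G$ be an open face in $\partial D_i\cap\partial D_j$, with $i\neq j$. We construct a finite element function $z_{ij}^G$ on $D_i$ that equals $w_j-w_i$ at the nodes in $G$ and vanishes at the other nodes of $\partial D_i$. If $w_i=w_j$ on $G$, take $z_{ij}^G=0$.

Otherwise, the path $\pi_{ij}$ exists. Choose cells $T$ of $D_i$ and $T'$ of $D_j$ that have $G$ as a face. Let $\Phi:T\to T'$ be an affine bijection that fixes the vertices of $G$, and hence every point of $G$. On $T$, put

$$f=w_j\circ\Phi-w_i=(w_j\circ\Phi-c_j)-(w_i-c_i)+(c_j-c_i).$$

Then $f=w_j-w_i$ on $G$, and $N_T(f)^2\lesssim\Lambda\sum_{k\in\pi_{ij}}e_k$ by (8) and (9). Lemma 4 provides $z_{ij}^G$, with

$$\|\nabla z_{ij}^G\|_{L^2(D_i)}^2\lesssim\Lambda^2\sum_{k\in\pi_{ij}}e_k . \tag{10}$$

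*Step 4: summation.* The open faces in $\partial D_i$ partition it, and the weights in (1) are constant on each of them. Since the weights sum to one,

$$v_i=w_i+\sum_{j\ne i}\ \sum_{G\subset\partial D_i\cap\partial D_j}\delta_j(G)\,z_{ij}^G$$

equals $Ew$ at every node of $\partial D_i$. The $v_i$ thus form a function $v\in Ew+\widehat U_I$, and $(I-\widehat P)Ew$ minimizes the energy over this set. Each $v_i$ has boundedly many terms, and each $D_k$ lies on boundedly many paths. By (10),

$$\|(I-\widehat P)Ew\|^2\le\|v\|^2\lesssim\Lambda^2\sum_ke_k=\Lambda^2\|w\|^2 .\qquad∎$$

**Remark 5.** In [1], the quotients in (3) are printed without squares. The first inequality needs them, as in [10, Theorem 15]: the formula $BA=P+QQ^*$ shows that $\kappa=\max\{\|Q\|^2,1\}$ whenever $U_I\ne\{0\}$. The other two inequalities, as printed in [1], follow from (3) by taking square roots.

**Remark 6.** The proof also covers the form $\int_\Omega\alpha\nabla u\cdot\nabla v$, with $\alpha$ equal to a constant $\alpha_j>0$ on each $D_j$. Use the weights $\delta_j(\xi)=\alpha_j/\sum_{l:\,\xi\in\overline D_l}\alpha_l$, and require that $\alpha_k\gtrsim\min\{\alpha_i,\alpha_j\}$ for all $k\in\pi_{ij}$. On $\partial D_i\cap\partial D_j$ we have $\delta_j\le\alpha_j/(\alpha_i+\alpha_j)$, so $\alpha_i\delta_j^2\le\min\{\alpha_i,\alpha_j\}$. Then (10) gives

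$$\alpha_i\,\delta_j(G)^2\,\|\nabla z_{ij}^G\|_{L^2(D_i)}^2\lesssim\Lambda^2\sum_{k\in\pi_{ij}}\alpha_ke_k ,$$

and Step 4 yields (3) with a constant independent of the contrast.

**Remark 7.** The argument applies unchanged to multilinear elements on shape-regular boxes, as used in the experiments of [1]. These elements are convex, their gradients are bounded by nodal differences divided by $h$, and they satisfy $|K|\,\|\nabla u\|_{L^\infty(K)}^2\lesssim\|\nabla u\|_{L^2(K)}^2$. Also, (10) involves only the subsubdomains on one path. Hence $h$ and $L$ may vary over $\Omega$, provided that neighbors have comparable values, and $L/h$ is then replaced by its largest local value.

In three dimensions, a constrained vertex is not a link. The standard bound for vertex constraints alone carries an additional factor $L/h$ [8, 11], and no logarithmic bound is claimed for that choice.

## 5. Conclusion

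For subsubdomains made of shape-regular coarse simplices, and constraints that provide acceptable paths, the BDDC-SO bound follows from two elementary estimates on a simplex. One logarithm bounds the mean square of a function on the sections of a cell, in (6). The other comes from integrating $s/(h+s)^2$, in (5). Taking the subsubdomains to be the subdomains themselves gives the classical bound $C(1+\log(H/h))^2$ by the same proof. Irregular subsubdomains that violate Assumption 1 are not treated.
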